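\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tb}{\bar{\theta}}
\newcommand{\qb}{\bar{q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Exact Price of Vanishing Exploration in Coupled Belief--Strategy Learning with a Gaussian Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the learning dynamics of Wu, Amin and Ozdaglar, players adapt to a public Bayesian belief over finitely many parameters, and may settle at a profile that is not an equilibrium of the true game. We determine how much local exploration with radius proportional to $k^{-p}$ in stage $k$ can repair this. We consider smooth, strongly concave games with contractive best responses and interior equilibria, in which the parameter acts through one Gaussian signal that enters every payoff positively. Each player's gain from deviating is measured in standard deviations of that player's payoff. Under simultaneous best responses, the worst-case prior expectation of the total gain at the limit is exactly $\kappa r c_p/2$. Here $\kappa$ bounds the condition number of each payoff and $r$ bounds the number of directions in which strategies affect information. The constant $c_p$ is zero for $p\le 1/2$ and equals $(\E|\xi|^{1/p})^{-p}$ for $p>1/2$, with $\xi$ standard normal. It jumps from $0$ to $1$ and then increases only to $1.887\ldots$ The last constant is also sharp for locally stable fixed points without exploration.
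\end{abstract}

\section{Introduction}

When firms set quantities using a platform's estimate of demand, the platform sees prices only at the quantities that its own estimate induced. Estimate and behavior can then confirm each other although the estimate is wrong elsewhere. A natural remedy is for the firms to perturb their decisions slightly. For play to settle, these perturbations must fade, and one would like them to fade quickly. This article computes how far from equilibrium the players can end up when they do.

We work with the coupled belief--strategy dynamics of \citet{wu2022}. Their analysis of long-run outcomes rests on \emph{local consistency}: every parameter that survives in the belief predicts payoffs correctly throughout a neighborhood of the limiting profile. They show that local consistency and an invariance condition give local stability (their Theorem 2). They also show that a locally consistent fixed point of a concave game is a complete information equilibrium (their Proposition 3), and they argue that local exploration produces local consistency. The condition is demanding. With analytic mean payoffs, it forces the surviving parameters to have the true mean payoffs everywhere. Their results do not say how much exploration is needed, or how bad a limit can be when local consistency fails.

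The possibility of incomplete learning is well understood for a single agent (\citet{rothschild1974,mclennan1984,aghion1991}). Myopic policies can converge to a belief at which the chosen action is uninformative (\citet{harrison2012,keskin2018}). \citet{smith2000} study the stability of such confounding beliefs in social learning by linearizing a stochastic difference equation. Enough forced variation restores learning (\citet{denboer2014,keskin2014}). More recently, \citet{slivkins2025} characterize when greedy play has linear regret in structured bandits. \citet{kaji2026a,kaji2026b} prove that smooth and optimal policies fail to learn at regular parameters of a Gaussian regression. These works address whether learning succeeds, and what successful learning costs. We are not aware of an earlier result giving the exact worst-case size of the failure as a function of the exploration rate.

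Our results concern games in which the parameter acts through one Gaussian signal and the belief is updated in every stage. They are as follows.

\vspace{0.2cm}
\noindent\textbf{Limits under local exploration.} We attach to each smooth interior fixed point a \emph{feedback matrix}, which records how a displacement of the strategies changes the next belief and hence the next strategies. Suppose that the exploration radius is proportional to $k^{-p}$. For every continuous, time-independent strategy update, almost surely any such limit has a feedback matrix of spectral radius at most $c_p$ (Theorem \ref{th:limit}). The constant depends only on $p$. Fixed points need not be isolated, and the initial state is arbitrary.

\vspace{0.2cm}
\noindent\textbf{Local stability.} Without exploration, consider a smooth interior fixed point that is linearly stable when the belief is frozen. It can be locally stable only if the same spectral radius is at most $c_\infty=1.887\ldots$ (Theorem \ref{th:stable}). This necessary condition complements the sufficient condition of \citet{wu2022}.

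\vspace{0.2cm}
\noindent\textbf{Worst-case distance from equilibrium.} Consider best response play in strongly concave games with contractive best responses, interior equilibria and positive exposure to the signal. The trace of the feedback matrix then bounds the players' total gain from deviating, in units of payoff noise. The posterior mean of this gain at the limit is therefore at most $\kappa rc_p/2$ (Theorem \ref{th:upper}). We construct two-player games that approach this bound for every $\kappa$, $r$ and $p$ (Theorem \ref{th:lower}). So in this class the guarantee of complete learning extends to $p\le1/2$ and no further. Beyond that point the rate matters little: the worst case at $p=100$ is less than twice the worst case at $p=0.51$.

\vspace{0.2cm}
Several ideas in the proofs come from elsewhere. That multiplicative noise above a moment threshold defeats every feedback is the uncertainty threshold principle of \citet{athans1977}, extended to all moments and to the logarithm by \citet{ranade2019}. The link between moments and polynomially rare excursions goes back to \citet{kesten1973}. Excluding a limit by repeated attempts to escape is in the spirit of \citet{pemantle1990}. We also use a function of Chetaev type, instability by first approximation (see \citet{khasminskii2012}), and the record times of \citet{pliss1972}. We prove the versions that we need.

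Section \ref{sec:model} gives the model, and Section \ref{sec:main} the results and examples. The theorems are proved in Section \ref{sec:proofs}. Section \ref{sec:ext} contains two extensions, and Appendix \ref{apx} the remaining proofs.

\section{Model of Learning with Local Exploration}\label{sec:model}

Each player $i$ in a finite set $I$ chooses $q_i$ from a compact convex set $Q_i\subset\R^{d_i}$ with non-empty interior. Let $Q=\prod_iQ_i\subset\R^d$. The true parameter $s^*$ lies in a finite set $S$. In stage $k$ the profile $q^k$ produces a public signal $\omega^k$ and payoffs $y_i^k$:
\[
\omega^k=g^{s^*}(q^k)+\sigma\xi^k,\qquad y_i^k=w_i(q^k)+\beta_i(q^k)\,\omega^k .
\]
Here $\sigma>0$, and the $\xi^k$ are independent copies of a standard normal variable $\xi$. The known functions $g^s,w_i,\beta_i$ are $C^3$ on a neighborhood of $Q$. The mean payoff under $s$ is $u_i^s=w_i+\beta_ig^s$. We call $\beta_i$ the \emph{exposure} of player $i$. In a Cournot market, for example, $\omega$ is the price and $\beta_i(q)=q_i$. The payoffs in all three examples of \citet{wu2022} depend on the parameter through one signal in this way.

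\vspace{0.2cm}
\noindent\textbf{Belief update.} Initial beliefs $\theta^1\in\Delta(S)$ have full support. The platform applies Bayes' rule in every stage:
\[
\theta^{k+1}(s)\ \propto\ \theta^k(s)\exp\left(-\frac{(\omega^k-g^s(q^k))^2}{2\sigma^2}\right).
\]

\noindent\textbf{Strategy update.} Let $F:\Delta(S)\times Q\to Q$ be continuous, and fix $b,p>0$. Strategies follow
\[
q^{k+1}=\Pi_Q\left(F(\theta^{k+1},q^k)+b\,k^{-p}\eta^k\right),
\]
where $\Pi_Q$ is Euclidean projection. The $\eta^k$ are uniform on $[-1,1]^d$, and independent of each other and of the signal noise. We write $p=\infty$ for the dynamics with no exploration term. The main example is the simultaneous best response
\begin{equation}\label{eq:br}
F_i(\theta,q)=\argmax_{q_i'\in Q_i}\sum_{s}\theta(s)u_i^s(q_i',q_{-i}).\tag{BR}
\end{equation}

We write $[\theta]$ for the support of $\theta$, $\rho(\cdot)$ for spectral radius, and $(\theta^\infty,q^\infty)$ for the limit of the state when it exists.

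\begin{definition}[Regular fixed point]
A state $(\tb,\qb)$ is a \emph{fixed point} if $\tb(s^*)>0$, $F(\tb,\qb)=\qb$, and $g^s(\qb)=g^{s^*}(\qb)$ for all $s\in[\tb]$. It is \emph{regular} if $\qb$ is interior to $Q$ and $F$ has a $C^2$ extension to a neighborhood of $(\tb,\qb)$ in $\R^S\times\R^d$.
\end{definition}

\begin{definition}[Feedback matrix]
At a regular fixed point, the \emph{feedback matrix} is the $d\times d$ matrix
\[
M=\frac1\sigma\sum_{s}\tb(s)\,\frac{\partial F}{\partial\theta(s)}(\tb,\qb)\,\big(\nabla g^s(\qb)-\nabla\bar g(\qb)\big)^{\top},
\qquad \bar g=\sum_s\tb(s)g^s .
\]
\end{definition}

Only derivatives tangent to the simplex enter $M$, so the choice of extension is irrelevant. The rank of $M$ is at most the \emph{information dimension}
\[
\max_{q\in Q}\ \dim\operatorname{span}\{\nabla g^s(q)-\nabla g^{s'}(q):s,s'\in S\}.
\]
This number is at most $\min\{|S|-1,d\}$. It is at most one if the signal depends on a scalar aggregate such as total output, however many players and parameters there are.

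\section{Main Results}\label{sec:main}

All the results involve the constants
\[
c_p=\begin{cases}0,&0<p\le 1/2,\\[2pt]
\big(\E|\xi|^{1/p}\big)^{-p},&1/2<p<\infty,\\[2pt]
\exp(-\E\log|\xi|)=\sqrt{2e^{\gamma_E}},&p=\infty,\end{cases}
\]
where $\gamma_E$ is Euler's constant. On $(1/2,\infty]$, $c_p$ increases continuously from $1$ to $c_\infty\approx1.887$. For example, $c_1=\sqrt{\pi/2}$.

\subsection{Limits under Local Exploration}

\begin{theorem}\label{th:limit}
Let $p<\infty$. For any initial state, the following holds with probability 1: if the state converges to a regular fixed point, then $\rho(M)\le c_p$ at that point.
\end{theorem}

The intuition is as follows. A displacement of the strategies along an eigenvector of $M$ with eigenvalue $\lambda$ makes the signal informative. The next displacement contains the old one multiplied by $\lambda\xi^k$, and no term chosen before $\xi^k$ can cancel this. If $|\lambda|^a\E|\xi|^a>1$, a perturbation of size $k^{-p}$ grows to a fixed size with probability at least of order $k^{-pa}$. For $a<1/p$ such chances are not summable.

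\subsection{Local Stability}

The next definition is that of \citet{wu2022}, written for a single equilibrium. The proof of Theorem \ref{th:stable} uses only what it requires of beliefs.

\begin{definition}[Local stability]
Let $p=\infty$. A fixed point is \emph{locally stable} if for every $\epsilon>0$ and $\gamma<1$ there is $\delta>0$ such that, from every initial state within distance $\delta$ of it,
\[
\liminf_{k\to\infty}\Pr\big(|(\theta^k,q^k)-(\tb,\qb)|<\epsilon\big)>\gamma .
\]
\end{definition}

\begin{theorem}\label{th:stable}
Let $p=\infty$. If a regular fixed point with $\rho(D_qF(\tb,\qb))<1$ is locally stable, then $\rho(M)\le c_\infty$.
\end{theorem}

\subsection{Worst-Case Distance from Equilibrium}

For an integer $r\ge1$ and a real $\kappa\ge1$, let $\G(r,\kappa)$ be the class of games with information dimension at most $r$ that satisfy the following assumption.

\begin{assumption}\label{as:class}\leavevmode
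\begin{itemize}
\item[(a)] \emph{Positive exposure:} each $\beta_i$ is positive on the interior of $Q$.
\item[(b)] \emph{Concavity:} there are $\mu_i>0$ with $\mu_i\Id\preceq-\nabla^2_{ii}u_i^s\preceq\kappa\mu_i\Id$ on $Q$ for all $i$ and $s$.
\item[(c)] \emph{Contraction:} in some norm, the map \eqref{eq:br} is a contraction in $q$, uniformly in $\theta$.
\item[(d)] \emph{Interiority:} for each $\theta$, the equilibrium of the game with payoffs $\sum_s\theta(s)u_i^s$ is interior to $Q$.
\end{itemize}
\end{assumption}

Player $i$'s payoff has standard deviation $\sigma\beta_i(q)$. We measure the distance of an interior profile from equilibrium under $s$ by
\[
R^s(q)=\sum_{i\in I}\frac{\max_{q_i'\in Q_i}u_i^s(q_i',q_{-i})-u_i^s(q)}{\sigma\beta_i(q)} .
\]
Thus $q$ is a complete information equilibrium if and only if $R^{s^*}(q)=0$.

\begin{theorem}[Upper bound]\label{th:upper}
Consider a game in $\G(r,\kappa)$ with update \eqref{eq:br}. From any initial state, the state converges to a fixed point with probability 1. If $p<\infty$, then with probability 1,
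\begin{equation}\label{eq:upper}
\sum_s\theta^\infty(s)R^s(q^\infty)\le\frac{\kappa rc_p}{2}.
\end{equation}
Consequently $\E[R^{s^*}(q^\infty)]\le\kappa rc_p/2$ when $s^*$ is drawn from $\theta^1$. If $p=\infty$, every locally stable fixed point satisfies $\sum_s\tb(s)R^s(\qb)\le\kappa rc_\infty/2$.
\end{theorem}

The bound does not depend on $b$, on the size of the payoffs, or on how much the parameters disagree. The number of players and parameters enters only through $r$.

\begin{theorem}[Lower bound]\label{th:lower}
Fix $p\in(1/2,\infty]$, $b>0$, $r\geq 1$, $\kappa\geq 1$ and $\epsilon>0$. There is a two-player game in $\G(r,\kappa)$, with $|S|=r+1$ and $\sigma=\beta_1=\beta_2=1$, and a non-empty open set of initial states with the following property. Under \eqref{eq:br}, for each of these initial states and each true parameter,
\[
\Pr\Big(\min_sR^s(q^\infty)>\frac{\kappa rc_p}{2}-\epsilon\Big)>1-\epsilon .
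\]
If $p=\infty$, the game has a locally stable fixed point with $\min_sR^s(\qb)>\kappa rc_\infty/2-\epsilon$.
\end{theorem}

Together, the two theorems give, for every $b>0$ and $0<p<\infty$,
\[
\sup\ \E_{s^*\sim\theta^1}\big[R^{s^*}(q^\infty)\big]=\frac{\kappa rc_p}{2},
\]
where the supremum is over games in $\G(r,\kappa)$ and initial states. By inequality \eqref{eq:trace} below, the constants in Theorems \ref{th:limit} and \ref{th:stable} are then also optimal. Theorem \ref{th:lower} further shows that local stability cannot replace local consistency in Proposition 3 of \citet{wu2022}. Theorem \ref{th:upper} states what remains true after that replacement.

\subsection{Examples}

\noindent\textbf{Example 1. (Cournot competition)} Take the duopoly of \citet{wu2022} with Gaussian price noise. Here $Q_i=[0,3]$, $\beta_i=q_i$ and $w_i=0$. The two demand curves are $g^{s_1}=2-(q_1+q_2)$ and $g^{s_2}=4-3(q_1+q_2)$. The game lies in $\G(1,3)$. Its only fixed point without complete information is $\tb=(1/2,1/2)$, $\qb=(1/2,1/2)$. There every entry of $M$ equals $1/(8\sigma)$, so $\rho(M)=1/(4\sigma)$.

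By Theorems \ref{th:limit} and \ref{th:upper}, the true parameter is learned with probability 1 whenever $p<\infty$ and $4\sigma c_p<1$. For $\sigma\le0.132$, every polynomial rate of exploration therefore suffices.

\vspace{0.2cm}
The next two examples have $p>1/2$ and $r=\kappa=1$, and start from the uniform belief and $q^1=0$. They show that neither (a) nor (d) can be dropped if each player's gain is to be bounded in terms of the noise.

\vspace{0.2cm}
\noindent\textbf{Example 2. (Opposed exposures)} Let $S=\{-h,h\}$ and $Q_i=[-2h,2h]$. Put $g^s=s(q_1-q_2)$, $\beta_1=-\beta_2=1$ and $w_1=-w_2=(q_2^2-q_1^2)/2$. In this zero-sum game both best responses equal the posterior mean of $s$. Hence $|q_1^{k+1}-q_2^{k+1}|\le2bk^{-p}$. By Lemma \ref{lem:basic}(ii) below, $\theta^\infty$ tends in probability to the uniform belief as $b\to0$. Each player's gain from deviating then tends to $h^2/2$, whatever $\sigma$ is.

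\vspace{0.2cm}
\noindent\textbf{Example 3. (A boundary optimum)} Let one player have $Q=[0,2h]$, $S=\{-2h,h\}$, $g^s=sq$, $\beta=1$ and $w=-q^2/2$. As long as the posterior mean is negative, $q^{k+1}\le bk^{-p}$. By the same lemma, the mean stays negative with probability tending to 1 as $b\to0$. Then $q^\infty=0$, and the gain under $s^*=h$ is $h^2/2$.

\section{Proofs of Main Results}\label{sec:proofs}

We use the coordinates
\[
x_s=\log\frac{\theta(s)}{\theta(s^*)},\qquad z_s(q)=\frac{g^s(q)-g^{s^*}(q)}{\sigma}.
\]
The vectors $x$ and $z$ are indexed by $s\ne s^*$, and $\theta(x)$ is the belief with log-odds $x$. Without exploration, one stage is the map $\Phi(x,q;\xi)=(x',F(\theta(x'),q))$, where
\begin{equation}\label{eq:logodds}
x_s'=x_s+z_s(q)\xi-z_s(q)^2/2 .
\end{equation}
Constants denoted $C$ may change from line to line. The first lemma collects standard martingale facts, and is proved in Appendix \ref{apx}.

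\begin{lemma}\label{lem:basic}\leavevmode
\begin{itemize}
\item[(i)] With probability 1, $\theta^k$ converges, $\theta^\infty(s^*)>0$, and $\sum_kz_s(q^k)^2<\infty$ for all $s\in[\theta^\infty]$.
\item[(ii)] If $\tau$ is a stopping time and $\Sigma=\E\sum_{k<\tau}z_s(q^k)^2$, then $\E\sup_{k\le\tau}|x_s^k-x_s^1|\le2\sqrt\Sigma+\Sigma/2$.
\item[(iii)] If $F$ is a contraction in $q$ uniformly in $\theta$, the state converges to a fixed point with probability 1.
\end{itemize}
\end{lemma}

Fix a regular fixed point. Put $Z=Dz(q)$ and $K=D_\theta F\,D_x\theta$, where $\partial\theta(s)/\partial x_t=\theta(s)(\mathbf 1_{s=t}-\theta(t))$. Where $F$ is differentiable, the Jacobian of $\Phi$ in $(x,q)$ is
\begin{equation}\label{eq:jac}
\begin{pmatrix}\Id&(\xi\Id-\diag z)Z\\ K&D_qF+K(\xi\Id-\diag z)Z\end{pmatrix},
\end{equation}
with $K$ and $D_qF$ evaluated at $(\theta(x'),q)$. This expression is continuous in the belief up to the boundary of the simplex. Evaluating it at $(\tb,\qb)$, where $KZ=M$, gives
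\[
L(\xi)=A+\xi B,\qquad B=\begin{pmatrix}0&Z\\0&M\end{pmatrix},
\]
for a constant matrix $A$. If $\tb(s)=0$, column $s$ of $K$ vanishes. So the coordinate vectors satisfy
\begin{equation}\label{eq:dead}
L(\xi)e_s=e_s,\qquad s\notin[\tb].
\end{equation}
For independent standard normal $\xi_1,\xi_2,\dots$, write $L_n=L(\xi_n)$, $P_{n,j}=L_n\cdots L_{j+1}$ and $P_n=P_{n,0}$. Let $\ell_0$ be a complex left eigenvector of $M$ with eigenvalue $\lambda$, where $|\lambda|=\rho(M)$. Put $\ell=(0,\ell_0)$.

\begin{lemma}\label{lem:growth}
Suppose $\lambda\neq0$ and $\ell v\ne0$. For all $n$ and all $a>0$,
\[
\E|\ell P_nv|^a\ge\big(|\lambda|^a\,\E|\xi|^a\big)^n|\ell v|^a,\qquad
\E\log|\ell P_nv|\ge n\log\frac{|\lambda|}{c_\infty}+\log|\ell v| .
\]
\end{lemma}

\begin{proof}
Among sets of a given length, the centered interval has the largest Gaussian measure. For complex $t$ we have $|t+\xi|\ge|\mathrm{Re}\,t+\xi|$, so $|t+\xi|$ stochastically dominates $|\xi|$. Since $\ell B=\lambda\ell$,
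\[
\ell P_nv=\ell AP_{n-1}v+\xi_n\lambda\,\ell P_{n-1}v .
\]
Given $P_{n-1}$, the variable $|\ell P_nv|$ therefore dominates $|\lambda||\xi||\ell P_{n-1}v|$. Both claims follow by induction.
\end{proof}

The matrix $A$ does not appear in these bounds. This is why the constants do not depend on the strategy update.

\subsection{Proof of the bound on limits}

The function $|\ell v|^a$ cannot be applied directly to the nonlinear dynamics, because the linearization error is small relative to $|v|$ and not to $|\ell v|$. We first replace it by a function whose growth survives such errors. We then apply that function to the difference between two copies of the dynamics.

Fix $a>0$, and define
\[
m_n(v)=\E|P_nv|^a,\qquad W=\{v:\limsup_n m_n(v)^{1/n}\le1\}.
\]
The set $W$ is a subspace, since $|u+v|^a\le2^a(|u|^a+|v|^a)$.

\begin{lemma}\label{lem:chetaev}
Let $v_0\notin W$. There are constants $\chi>1$, $T<\infty$, $\epsilon>0$ and a continuous function $V\ge0$ with $V(tv)=|t|^aV(v)$ such that:
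\begin{itemize}
\item[(i)] $V(v_0)>0$, and $V(v)\le C\dist(v,W)^a$ for all $v$;
\item[(ii)] for every $v$ and every measurable $e(\xi)$ with $|e(\xi)|\le\epsilon|v|$ on $[-T,T]$,
\[
\E\big[V(L(\xi)v+e(\xi))\,\mathbf 1_{|\xi|\le T}\big]\ge\chi V(v).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $\T f(v)=\E f(L(\xi)v)$, so that $\T m_n=m_{n+1}$. If $v\in W$, then $\E\sum_nt^{-n}m_n(L(\xi)v)<\infty$ for every rational $t>1$. Hence $L(\xi)v\in W$ for almost every $\xi$, and by continuity for every $\xi$. So $W$ is invariant. Using a basis of $W$, we also see that $\E\|P_n|_W\|^a$ grows subexponentially.

Let $\pi$ be the orthogonal projection onto $W^\perp$, and put $f_n(v)=\E|\pi P_nv|^a$. Then $\T f_n=f_{n+1}$, and $f_n(v)=f_n(\pi v)$ by invariance. Invariance also gives
\[
P_nv=\pi P_nv+P_n(\Id-\pi)v+\sum_{j=1}^nP_{n,j}(\Id-\pi)L_j\,\pi P_{j-1}v .
\]
In each summand $P_{n,j}$, $L_j$ and $P_{j-1}$ are independent, and $P_{n,j}$ acts on a vector of $W$. If $f_n(v)$ is bounded in $n$, it follows that $m_n(v)$ is subexponential, so $v\in W$. Thus $\sup_nf_n(v)=\infty$ for every $v\notin W$.

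By compactness of the unit sphere of $W^\perp$, there is $n_0$ such that $\max_{1\le n\le n_0}f_n\ge2f_0$ everywhere. Put $\chi=2^{1/(2n_0)}$ and $f=\max_{0\le n<n_0}\chi^{-2n}f_n$. Then
\[
\T f\ge\chi^2\max_{1\le n\le n_0}\chi^{-2n}f_n\ge\chi^2f,\qquad|\pi v|^a\le f(v)\le C|\pi v|^a .
\]
Next choose $n_1\geq1$ with $\E\|P_{n_1}|_W\|^a<\chi^{n_1}$, and put $h=\sum_{0\le n<n_1}\chi^{-n}m_n$. The function
\[
\chi h-\T h=\chi(m_0-\chi^{-n_1}m_{n_1})
\]
is positive on $W\setminus\{0\}$. For $V_0=\Lambda f-h$ with $\Lambda>0$,
\[
\T V_0-\chi V_0\ge\Lambda(\chi^2-\chi)f+(\chi h-\T h).
\]
The part of the unit sphere where the last bracket is non-positive is compact and disjoint from $W$, so $f$ is bounded away from zero there. For large $\Lambda$, the right side is therefore at least some $c>0$ on the whole sphere, and $V_0(v_0)>0$.

Let $V=\max\{V_0,0\}$. It satisfies (i). For unit vectors with $V(v)>0$ we have $\T V(v)\ge\chi V(v)+c$. Discarding $|\xi|>T$ loses at most $c/2$ for large $T$, uniformly in $v$. By uniform continuity of $V$ on bounded sets, the error $e(\xi)$ loses at most another $c/2$ for small $\epsilon$. This gives (ii) by homogeneity, the case $V(v)=0$ being trivial.
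\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
\emph{Case 1: $p>1/2$.} Fix a regular fixed point with $|\lambda|>c_p$. Choose $a\in(0,1/p)$ with $|\lambda|^a\E|\xi|^a>1$. Choose a coordinate vector $e_j\in\R^d$ with $\ell_0e_j\ne0$, and put $v_0=(0,e_j)$. Lemma \ref{lem:growth} gives $v_0\notin W$. Take $V,\chi,T,\epsilon$ from Lemma \ref{lem:chetaev}.

For $s\in[\tb]$, let $\bar x_s$ be the log-odds of $\tb$. Define the convex set
\[
U=\big\{(x,q):|q-\qb|<\delta,\ \ |x_s-\bar x_s|<\delta\text{ for }s\in[\tb],\ \ x_s<\log\delta\text{ for }s\notin[\tb]\big\}.
\]
It consists of the full-support states in a neighborhood of $(\tb,\qb)$. By \eqref{eq:logodds}, as $\delta\to0$ we have $\theta(x')\to\tb$ uniformly over $(x,q)\in U$ and $|\xi|\le T$. Fix $\delta$ so small that, on this range, the Jacobian \eqref{eq:jac} is within $\epsilon$ of $L(\xi)$ and $F(\theta(x'),q)$ is bounded away from the boundary of $Q$. The projection $\Pi_Q$ is then inactive on this range in all late stages.

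Fix a late stage $k$ and a state in $U$. Run two copies of the dynamics from it. They share all random variables except $\eta^k$, which the second copy replaces by an independent $\tilde\eta^k$. Let $\Delta^n$ be the difference of their states in stage $n$, in the coordinates $(x,q)$. Let $\tau$ be the first stage in which either copy is outside $U$. For $n>k$ put
\[
Y^n=V(\Delta^n)\,\mathbf 1\{|\xi^k|,\dots,|\xi^{n-1}|\le T\}.
\]
This process has three properties.

First, $\Delta^{k+1}=bk^{-p}(0,\eta^k-\tilde\eta^k)$ when $|\xi^k|\le T$. Since $e_j$ lies in the support of $\eta^k-\tilde\eta^k$, we get $\E Y^{k+1}=c\,k^{-pa}$ for a constant $c>0$.

Second, if $k<n<\tau$ and $|\xi^n|\le T$, the exploration terms cancel. Convexity of $U$ then gives $|\Delta^{n+1}-L(\xi^n)\Delta^n|\le\epsilon|\Delta^n|$. By Lemma \ref{lem:chetaev}(ii), the conditional expectation of $Y^{n+1}$ is at least $\chi Y^n$ on $\{n<\tau\}$.

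Third, $Y^n\le C$ for all $n\le\tau$. Indeed, one step from $U$ with $|\xi|\le T$ leaves $q$ and $(x_s)_{s\in[\tb]}$ in a bounded set. The other coordinate directions lie in $W$ by \eqref{eq:dead}, so Lemma \ref{lem:chetaev}(i) applies.

Thus $\chi^{-(n\wedge\tau-k-1)}Y^{n\wedge\tau}$ is a bounded submartingale for $n\ge k+1$, and for every $N$,
\[
c\,k^{-pa}\le C\Pr(\tau\le k+1+N)+C\chi^{-N}.
\]
Take $N=N(k)=\lceil\log k/\log\chi\rceil$, so that $\chi^{-N}\le1/k=o(k^{-pa})$. The two copies have the same law. Hence, for all large $k$ and from every state in $U$, the dynamics leaves $U$ by stage $k+1+N(k)$ with probability at least $c'k^{-pa}$, where $c'>0$.

Let $k_1$ be large and $k_{t+1}=k_t+1+N(k_t)$. Then $k_t=O(t\log t)$, so $\sum_tk_t^{-pa}=\infty$. By the Markov property, the probability of remaining in $U$ from stage $k_1$ onward is at most $\prod_t(1-c'k_t^{-pa})=0$. Every regular fixed point with $\rho(M)>c_p$ thus has an open neighborhood that almost surely does not contain the limit. Countably many of these neighborhoods cover all such points, which proves this case.

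\medskip
\emph{Case 2: $p\le1/2$.} This is the usual argument from divergent variation. We use L\'evy's extension of the Borel--Cantelli lemma: a series of uniformly bounded, non-negative adapted variables almost surely diverges exactly when the series of their conditional expectations does.

Suppose that a path converges to a regular fixed point with $M\ne0$. Then for some $s\in[\tb]$, some coordinate $j$ and some $c>0$, we have $|\partial_jz_s|\ge c$ near $\qb$. For large $k$, $z_s(q^{k+1})$ is a monotone function of $\eta_j^k$ whose slope has absolute value at least $cbk^{-p}$. Given everything before $\eta^k$, we therefore have $|z_s(q^{k+1})|\ge cbk^{-p}/2$ with probability at least $1/2$. Since $\sum_kk^{-2p}=\infty$, almost every such path has $\sum_kz_s(q^k)^2=\infty$. By Lemma \ref{lem:basic}(i), these paths form a null set.
\end{proof}

\subsection{Proof of the stability bound}

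Without exploration, a polynomially small chance of escape is not enough. We need a chance that stays bounded below as the initial state approaches the fixed point.

Suppose $\rho(M)>c_\infty$. For now restrict the parameter set to $[\tb]$, which does not change $M$. Let $X=(x-\bar x,q-\qb)$, and write $\Phi$ in these centered coordinates. We use the $\ell^1$ norm, so that $\|P\|=\max_j|Pe_j|$. For all states and all $\xi$,
\begin{equation}\label{eq:taylor}
|\Phi(X;\xi)-L(\xi)X|\le C_0(1+\xi^2)|X|^2 .
\end{equation}
To see this, note that $z(\qb)=0$. By \eqref{eq:logodds}, $|x'-\bar x|\le C(1+|\xi|)|X|$, and $x'$ differs from its linearization by at most $C(1+|\xi|)|X|^2$. Also $F(\theta(x'),q)$ differs from its linearization by at most $C(|x'-\bar x|^2+|q-\qb|^2)$. This holds near the fixed point by regularity, and elsewhere because $F$ is bounded.

\begin{lemma}\label{lem:escape}
There are $\epsilon_0,\gamma_0>0$ and initial points $X_0$ arbitrarily close to $0$ such that the sequence $X_n=\Phi(X_{n-1};\xi_n)$ satisfies $\Pr(\sup_n|X_n|>\epsilon_0)\ge\gamma_0$.
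\end{lemma}

\begin{proof}
Put $a_n=\log\|P_n\|$. By subadditivity, $\nu=\lim_n\E a_n/n$ exists and $\E a_n\ge\nu n$. Lemma \ref{lem:growth} gives $\nu>0$. Define
\[
J_k=C_0(1+\xi_k^2)\sup_{l\ge k}\|P_{l,k}\|e^{-\frac98\nu(l-k)} .
\]
Choose $m$ with $\E a_m<\frac{17}{16}\nu m$. For small $\alpha\in(0,1]$, we have $\E\|P_m\|^\alpha\le e^{\frac{17}{16}\nu\alpha m}$. Hence $\E\|P_n\|^\alpha\le Ce^{\frac{17}{16}\nu\alpha n}$ for all $n$. Bounding the supremum by a sum shows that the identically distributed variables $J_k$ have a finite moment of order $\alpha$.

For a constant $J$, call $n\ge1$ \emph{good} if
\begin{align}
a_n-a_k&\ge\tfrac78\nu(n-k)\qquad(0\le k\le n),\label{eq:g1}\\
J_k&\le Je^{\frac18\nu(n-k)}\qquad(1\le k\le n).\label{eq:g2}
\end{align}

\emph{Good times are frequent.} Let $D_N$ count the times $1\le n\le N$ satisfying \eqref{eq:g1}. The running maximum of $a_n-\frac78\nu n$ starts at zero. It increases only at these times, and then by at most $\log^+\|L_n\|$. By the Cauchy--Schwarz inequality,
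\[
\nu N/8\le(\E D_N)^{1/2}\big(N\,\E(\log^+\|L_1\|)^2\big)^{1/2}.
\]
So $\E D_N\ge2cN$ for some $c>0$. By Markov's inequality and a union bound, \eqref{eq:g2} fails with probability at most $CJ^{-\alpha}$, uniformly in $n$. Fix $J$ so that this is at most $c$. The expected number of good times up to $N$ is then at least $cN$.

\emph{Linearization is accurate up to a good time.} Fix $t_0>0$ with $t_0\le(1-e^{-\nu/2})/(8J)$, small enough that all points of norm at most $t_0$ are states. Let $n$ be good and suppose $t=|X_0|e^{a_n}\le t_0$. We show by induction on $l\le n$ that
\begin{equation}\label{eq:shadow}
|X_l-P_lX_0|\le\tfrac t2e^{-\frac78\nu(n-l)} .
\end{equation}
If this holds before $l$, then \eqref{eq:g1} gives $|X_{k-1}|\le2te^{-\frac78\nu(n-k)}$ for $1\le k\le l$. By \eqref{eq:taylor} and \eqref{eq:g2},
\[
|X_l-P_lX_0|\le\sum_{k=1}^lJ_ke^{\frac98\nu(l-k)}|X_{k-1}|^2\le4Jt^2e^{-\frac98\nu(n-l)}\sum_{k=1}^le^{-\frac12\nu(n-k)} .
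\]
The choice of $t_0$ gives \eqref{eq:shadow}.

Now let $u\in[a_n,a_n+\frac78\nu)$ and $X_0=t_0e^{-u}e_j$, where $j$ attains $\|P_n\|$. Then $t_0e^{-\nu}<t\le t_0$, so $|X_n|\ge t/2>\epsilon_0:=t_0e^{-\nu}/2$.

\emph{Averaging over scales.} By \eqref{eq:g1}, these intervals of $u$ lie in $[0,\infty)$ and are disjoint for distinct good times. Since $\max_{n\le N}a_n\le\sum_{n\le N}\log^+\|L_n\|$, there is a constant $H$ such that those with $n\le N$ all lie in $[0,HN]$ with probability at least $1-c/2$. By Fubini's theorem, for every $N$,
\[
\int_0^{HN}\sum_j\Pr\Big(\sup_n|X_n|>\epsilon_0\ \Big|\ X_0=t_0e^{-u}e_j\Big)\,du\ \ge\ \frac78\nu\cdot\frac{cN}{2}.
\]
The integrand therefore does not tend to zero as $u\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stable}]
Suppose $\rho(M)>c_\infty$. Since $\rho(D_qF)<1$, there is a norm in which $F(\theta,\cdot)$ contracts near $\qb$. Every small ball around $\qb$ in this norm is invariant for all beliefs close enough to $\tb$. So the escape in Lemma \ref{lem:escape} requires $|\theta^k-\tb|>\epsilon_1$ for some $k$, where $\epsilon_1>0$ is a constant, provided the initial state is close enough. Let $\tau$ be the first such stage.

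Return to the full parameter set. For fixed noise, each $\theta^k$ is continuous in the initial state on $\Delta(S)\times Q$. By Fatou's lemma, $\Pr(\tau<\infty)$ is lower semicontinuous in the initial state. Hence there is a sequence of full-support initial states tending to $(\tb,\qb)$ along which $\Pr(\tau<\infty)\ge\gamma_0/2$.

Assume local stability. Then $\theta^\infty\to\tb$ in probability along this sequence. Fix $s$, and put $O^k=\theta^k(s)/\theta^k(s^*)$, $\bar O=\tb(s)/\tb(s^*)$ and $f(t)=\sqrt{1+t}$. Both $O^k$ and $f(O^k)$ are non-negative supermartingales. Optional stopping gives, along the sequence,
\[
\E O^\tau\le O^1=\bar O+o(1),\qquad \E f(O^\tau)\ge\E f(O^\infty)\ge f(\bar O)-o(1).
\]
So the non-negative variable $f(\bar O)+f'(\bar O)(O^\tau-\bar O)-f(O^\tau)$ has expectation $o(1)$. By strict concavity, $O^\tau\to\bar O$ in probability. This holds for every $s$, so $\theta^\tau\to\tb$ in probability. That contradicts $\Pr(\tau<\infty)\ge\gamma_0/2$.
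\end{proof}

\subsection{Proof of the upper bound}

The disagreement between parameters about the slope of the signal plays two roles. It determines the gain from deviating, and it determines the strength of the feedback.

\begin{proof}[Proof of Theorem \ref{th:upper}]
By Assumption \ref{as:class}(b), the map \eqref{eq:br} is single-valued and continuous. Lemma \ref{lem:basic}(iii) gives convergence. Let $(\tb,\qb)$ be any fixed point. It is interior by Assumption \ref{as:class}(d). Put
\[
v_i^s=\nabla_iu_i^s(\qb),\qquad H_i=-\sum_s\tb(s)\nabla^2_{ii}u_i^s(\qb).
\]
The implicit function theorem, applied to the first-order conditions, shows that the fixed point is regular and that $\partial F_i/\partial\theta(s)=H_i^{-1}v_i^s$.

We have $v_i^s=\nabla_iw_i+g^s\nabla_i\beta_i+\beta_i\nabla_ig^s$ at $\qb$. The first two terms are the same for all $s\in[\tb]$, and $\sum_s\tb(s)v_i^s=0$. Hence $v_i^s=\beta_i(\nabla_ig^s-\nabla_i\bar g)$ for $s\in[\tb]$, and
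\begin{equation}\label{eq:identity}
\tr M=\sum_s\tb(s)\sum_i\frac{(v_i^s)^\top H_i^{-1}v_i^s}{\sigma\beta_i(\qb)} .
\end{equation}
By strong concavity, player $i$'s gain from deviating under $s$ is at most $|v_i^s|^2/(2\mu_i)$. Since $H_i\preceq\kappa\mu_i\Id$, this is at most $\frac\kappa2(v_i^s)^\top H_i^{-1}v_i^s$. The exposures are positive and $M$ has rank at most $r$, so
\begin{equation}\label{eq:trace}
\sum_s\tb(s)R^s(\qb)\le\frac\kappa2\tr M\le\frac{\kappa r}2\rho(M).
\end{equation}
Theorem \ref{th:limit} now gives \eqref{eq:upper}. If $s^*$ is drawn from $\theta^1$, then $\theta^\infty$ is its conditional law given the whole history, and that history determines $q^\infty$. Taking expectations in \eqref{eq:upper} gives the second claim. Finally, contraction implies $\rho(D_qF)<1$, so Theorem \ref{th:stable} and \eqref{eq:trace} give the claim for $p=\infty$.
\end{proof}

\subsection{Proof of the lower bound}

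To attain the bound, the predictable term in the proof of Lemma \ref{lem:growth} should vanish. We achieve this with a second player who offsets the first player's move one stage later. The signal is then informative only to the extent that the belief has just changed.

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{The game.} Fix $c\in(0,c_p)$ and $\zeta>0$. Let $S\subset\R^r$ be the vertices of a regular simplex centered at the origin, scaled so that
\[
\frac1{r+1}\sum_{s\in S}ss^\top=\frac{\kappa c}2\Id .
\]
All vertices have the same Euclidean length $h$, with $h^2=\kappa rc/2$. Let $Q_1$ and $Q_2$ be the balls of radii $2h$ and $6h$ around the origin of $\R^r$. Define
\[
\psi(v)=\frac{|v|^2}2+(\kappa-1)\zeta\sum_{j=1}^r\Big(\sqrt{\zeta^2+v_j^2}-\zeta\Big),
\]
so that $\Id\preceq\nabla^2\psi\preceq\kappa\Id$ and $\nabla^2\psi(0)=\kappa\Id$. Take $\sigma=\beta_1=\beta_2=1$ and
\[
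g^s(q)=s\cdot(q_1+q_2),\qquad w_1(q)=-\psi(q_1),\qquad w_2(q)=-\psi(q_2+2q_1).
\]

Let $\varphi=(\nabla\psi)^{-1}$. It is smooth and $1$-Lipschitz, with $\varphi(0)=0$ and $D\varphi(0)=\Id/\kappa$. With $m(\theta)=\sum_s\theta(s)s$, the best responses are
\[
F_1(\theta,q)=\varphi(m(\theta)),\qquad F_2(\theta,q)=\varphi(m(\theta))-2q_1 .
\]
They have norms at most $h$ and $5h$, so they are interior. The map $F$ contracts by the factor $1/2$ in the norm $4|q_1|+|q_2|$. The information dimension is $r$. Hence the game lies in $\G(r,\kappa)$.

The uniform belief and $q=0$ form a fixed point. Under $s$, either player gains $h^2-\psi(s)$ by deviating to $s$, and this tends to $h^2/2$ as $\zeta\to0$. Choose $c$ close to $c_p$, and then $\zeta$ small, so that
\begin{equation}\label{eq:gap}
\min_sR^s(0)>\kappa rc_p/2-\epsilon .
\end{equation}

\emph{The dynamics stays near the fixed point.} Fix $s^*$. The uniform belief has $x=0$. Suppose that $b$, $|x^1|$ and $|q^1|$ are at most $\delta$. We claim that
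\begin{equation}\label{eq:trap}
\sup_k\big(|x^k|+|q^k|\big)\to0\quad\text{in probability as }\delta\to0,
\end{equation}
uniformly over these data. If $p=\infty$, we take $b=0$ and use any finite exponent $p$ with $c<c_p$ in the estimates below.

Put $\tilde q^k=q_1^k+q_2^k$ and $\Psi(x)=2\varphi(m(\theta(x)))$. The strategy update gives $|2q_1^k-\Psi(x^k)|\le C\delta k^{-p}$ for $k\ge2$, and the initial condition gives the same for $k=1$. Therefore
\[
\big|\tilde q^{k+1}-\big(\Psi(x^{k+1})-\Psi(x^k)\big)\big|\le C\delta k^{-p}.
\]
Here $z_s(q)=(s-s^*)\cdot\tilde q$. The derivative of $m(\theta(x))$ in the direction $z(q)$ is $\operatorname{Cov}_\theta(s)\,\tilde q$. Hence
\[
D\Psi(0)z(q)=\frac2\kappa\cdot\frac{\kappa c}2\,\tilde q=c\,\tilde q .
\]
The first and second derivatives of $\Psi$ are bounded, and $|x^{k+1}-x^k|\le C(1+|\xi^k|)|\tilde q^k|$. Taylor's formula gives
\begin{equation}\label{eq:rec}
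|\tilde q^{k+1}|\le\Big(c|\xi^k|+C_1\big(1+(\xi^k)^2\big)\big(|x^k|+|\tilde q^k|\big)\Big)|\tilde q^k|+C\delta k^{-p}.
\end{equation}

Since $c<c_p$ and $p>1/2$, there is $a\in(1/p,2)$ with $c^a\E|\xi|^a<1$. Choose $\epsilon_1>0$ with
\[
\E\big(c|\xi|+C_1\epsilon_1(1+\xi^2)\big)^a<1,
\]
and let $\tau$ be the first stage with $|x^k|+|\tilde q^k|>\epsilon_1$. For every $\iota>0$ there is $C_\iota$ such that $(u+v)^a\le(1+\iota)u^a+C_\iota v^a$ for $u,v\ge0$. So \eqref{eq:rec} gives, for some $\vartheta<1$,
\[
\E\big[|\tilde q^{k+1}|^a\mathbf 1_{k+1\le\tau}\big]\le\vartheta\,\E\big[|\tilde q^k|^a\mathbf 1_{k\le\tau}\big]+C\delta^ak^{-pa}.
\]
As $pa>1$, summing yields $\E\sum_{k\le\tau}|\tilde q^k|^a\le C\delta^a$. Since $Q$ is bounded and $a<2$, also $\E\sum_{k\le\tau}|\tilde q^k|^2\le C\delta^a$. With Lemma \ref{lem:basic}(ii), this shows that $\sup_{k\le\tau}(|x^k|+|\tilde q^k|)\to0$ in probability. In particular $\Pr(\tau<\infty)\to0$. Finally $|q_1^k|\le C(|x^k|+\delta)$, which proves \eqref{eq:trap}.

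\emph{Conclusion.} For $p=\infty$, \eqref{eq:trap} implies local stability. In all cases, \eqref{eq:gap}, \eqref{eq:trap} and continuity of $R^s$ give the required probability bound for each of the finitely many $s^*$, once $\delta$ is small.

To allow a prescribed $b$, take the game with strategy set $Q/t$ and functions $g^s(tq)$, $w_i(tq)$, where $0<t\le\delta/b$. In the variable $tq$, its dynamics is the one above with exploration scale $tb$. The rescaling preserves $r$, $\kappa$ and all gains from deviating.
\end{proof}

\section{Extensions}\label{sec:ext}

\noindent\textbf{(1) Two parameters and no exploration.} For $|S|=2$, the bound of Theorem \ref{th:stable} also holds for the limit of the dynamics, unless information stops entirely after finitely many stages.

\begin{proposition}\label{prop:two}
Let $p=\infty$ and $S=\{s^*,s\}$. With probability 1, if the state converges to a regular fixed point and $g^s(q^k)\ne g^{s^*}(q^k)$ for infinitely many $k$, then $\rho(M)\le c_\infty$ at the limit.
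\end{proposition}

In Example 1, the signal is informative exactly when total output differs from $1$. In that case the next belief has a non-atomic law. The next total output is strictly monotone in this belief wherever it is positive, so it again differs from $1$ almost surely. Thus, for $\sigma<1/(4c_\infty)$, best response play learns the true demand with probability 1 and without exploration, from every initial state with $q_1^1+q_2^1\ne1$.

\vspace{0.2cm}
\noindent\textbf{(2) Exposures of both signs.} Let $p<\infty$ and $\kappa=1$, and weaken Assumption \ref{as:class}(a) to $\beta_i\ne0$. Suppose that best responses under every single parameter are interior. Each gain from deviating then equals $\frac12(v_i^s)^\top H_i^{-1}v_i^s$. So \eqref{eq:identity} and Theorem \ref{th:limit} give, with probability 1,
\[
\Big|\sum_s\theta^\infty(s)R^s(q^\infty)\Big|\le\frac{rc_p}2,
\]
where $R^s$ now has signed denominators. When $\beta_1=-\beta_2=1$, the posterior mean gains of the two players therefore differ by at most $\sigma rc_p/2$. Example 2 shows that both can be arbitrarily large.

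\section{Concluding Remarks}

For best response play in the class $\G(r,\kappa)$, local exploration at rate $k^{-p}$ guarantees a complete information equilibrium exactly when $p\le1/2$. At every faster polynomial rate it still guarantees an approximate equilibrium in prior expectation. The error is proportional to the payoff noise, and we have found the best constant.

Our analysis assumes one Gaussian signal, a time-independent strategy update and a belief update in every stage. Without exploration and with three or more parameters, it bounds only locally stable fixed points. We do not know whether the same bound then holds almost surely for the limit from almost every initial state.

\begin{thebibliography}{99}

\bibitem[Aghion et~al.(1991)]{aghion1991}
P.~Aghion, P.~Bolton, C.~Harris, and B.~Jullien. Optimal learning by experimentation. \emph{Review of Economic Studies}, 58(4):621--654, 1991.

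\bibitem[Athans et~al.(1977)]{athans1977}
M.~Athans, R.~Ku, and S.~B. Gershwin. The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty. \emph{IEEE Transactions on Automatic Control}, 22(3):491--495, 1977.

\bibitem[den Boer and Zwart(2014)]{denboer2014}
A.~V. den Boer and B.~Zwart. Simultaneously learning and optimizing using controlled variance pricing. \emph{Management Science}, 60(3):770--783, 2014.

\bibitem[Harrison et~al.(2012)]{harrison2012}
J.~M. Harrison, N.~B. Keskin, and A.~Zeevi. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. \emph{Management Science}, 58(3):570--586, 2012.

\bibitem[Kaji et~al.(2026a)]{kaji2026a}
T.~Kaji, M.~Kandori, and Y.~Yamamoto. Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026, 2026.

\bibitem[Kaji et~al.(2026b)]{kaji2026b}
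T.~Kaji, M.~Kandori, and Y.~Yamamoto. Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027, 2026.

\bibitem[Keskin and Zeevi(2014)]{keskin2014}
N.~B. Keskin and A.~Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Operations Research}, 62(5):1142--1167, 2014.

\bibitem[Keskin and Zeevi(2018)]{keskin2018}
N.~B. Keskin and A.~Zeevi. On incomplete learning and certainty-equivalence control. \emph{Operations Research}, 66(4):1136--1167, 2018.

\bibitem[Kesten(1973)]{kesten1973}
H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica}, 131:207--248, 1973.

\bibitem[Khasminskii(2012)]{khasminskii2012}
R.~Khasminskii. \emph{Stochastic Stability of Differential Equations}. Springer, second edition, 2012.

\bibitem[McLennan(1984)]{mclennan1984}
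A.~McLennan. Price dispersion and incomplete learning in the long run. \emph{Journal of Economic Dynamics and Control}, 7(3):331--347, 1984.

\bibitem[Pemantle(1990)]{pemantle1990}
R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18(2):698--712, 1990.

\bibitem[Pliss(1972)]{pliss1972}
V.~A. Pliss. On a conjecture of Smale. \emph{Differentsial'nye Uravneniya}, 8:268--282, 1972.

\bibitem[Ranade and Sahai(2019)]{ranade2019}
G.~Ranade and A.~Sahai. Control capacity. \emph{IEEE Transactions on Information Theory}, 65(1):235--254, 2019. arXiv:1701.04187.

\bibitem[Rothschild(1974)]{rothschild1974}
M.~Rothschild. A two-armed bandit theory of market pricing. \emph{Journal of Economic Theory}, 9(2):185--202, 1974.

\bibitem[Slivkins et~al.(2025)]{slivkins2025}
A.~Slivkins, Y.~Xu, and S.~Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

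\bibitem[Smith and S{\o}rensen(2000)]{smith2000}
L.~Smith and P.~S{\o}rensen. Pathological outcomes of observational learning. \emph{Econometrica}, 68(2):371--398, 2000.

\bibitem[Wu et~al.(2022)]{wu2022}
M.~Wu, S.~Amin, and A.~Ozdaglar. Convergence and stability of coupled belief--strategy learning dynamics in continuous games. arXiv:2206.05637, 2022.

\end{thebibliography}

\appendix
\section{Supplementary Proofs}\label{apx}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) By \eqref{eq:logodds}, both
\[
\exp(x_s^k)\qquad\text{and}\qquad\exp\Big(\frac{x_s^k}2+\frac18\sum_{j<k}z_s(q^j)^2\Big)
\]
are non-negative martingales, so they have finite limits. The first shows that $\theta^k$ converges and $\theta^\infty(s^*)>0$. If $\theta^\infty(s)>0$, then $x_s^k$ has a finite limit, and the second shows that the series converges.

(ii) The stopped process $x_s^{k\wedge\tau}-x_s^1$ is the sum of a martingale with variance at most $\Sigma$ and a drift with expected total size $\Sigma/2$. Apply Doob's $L^2$ inequality.

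(iii) Let $\alpha<1$ be the contraction modulus in the norm $\|\cdot\|$, and let $\qb$ be the fixed point of $F(\theta^\infty,\cdot)$. Exploration vanishes and $F$ is continuous, so $\|q^{k+1}-\qb\|\le\alpha\|q^k-\qb\|+o(1)$. Hence $q^k\to\qb$. By (i), $z_s(\qb)=0$ for all $s\in[\theta^\infty]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Now $x$ and $z$ are scalars. Take a regular fixed point with $\rho(M)>c_\infty$. Its belief has full support, since otherwise $M=0$. The only non-zero eigenvalue of $M=KZ$ is the scalar $ZK$. So there are $\lambda'>c_\infty$ and a neighborhood $U=U_x\times U_q$, with $U_x$ an interval, on which
\[
\Big|\frac{\partial}{\partial x}\,z\big(F(\theta(x),q)\big)\Big|\ge\lambda' .
\]
Write $z^k=z(q^k)$, and condition on a state $(x^k,q^k)\in U$ with $z^k\ne0$. On the interval of $\xi^k$ for which $x^{k+1}\in U_x$, the variable $z^{k+1}$ is monotone in $\xi^k$, with slope at least $\lambda'|z^k|$ in absolute value. The part of this interval where $|z^{k+1}|\le t$ has length at most $2t/(\lambda'|z^k|)$. Its probability is therefore at most $\Pr(\lambda'|z^k||\xi|\le t)$. For $a\in(0,1)$ this gives
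\[
\E\big[|z^{k+1}|^{-a}\,\mathbf 1\{(x^{k+1},q^{k+1})\in U\}\big]\le\vartheta|z^k|^{-a},\qquad\vartheta=\E|\lambda'\xi|^{-a}.
\]
Since $\E\log|\lambda'\xi|>0$, we have $\vartheta<1$ for small $a$. As $z$ is bounded, iterating shows that the probability of remaining in $U$ for $n$ more stages is at most $C\vartheta^n|z^k|^{-a}$. So, almost surely, the state does not remain in $U$ forever from any stage with $z^k\ne0$. A countable cover by such neighborhoods completes the proof.
\end{proof}

\end{document}
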